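# Sharp Width Dependence for Learning Ising Models and Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the sample complexity of learning an Ising model depends on its width $\lambda$, the largest total interaction strength at a vertex. Santhanam and Wainwright (2012) showed that the dependence is exponential, but the constant in the exponent has remained open. We prove that it is $4$ and that no polynomial factor in $\lambda$ accompanies it.

If every coupling has magnitude at least $\alpha\le\lambda/3$, recovering an $n$-vertex graph with probability $1-\delta$ takes $\Theta\big(e^{4(\lambda-\alpha)}\log(n/\delta)/\min\{1,\alpha^2\}\big)$ samples. For zero-field models of maximum degree $d\ge5$ with coupling magnitudes in $[\alpha,\beta]$ and $n\ge4d^2$, the answer is $\Theta\big(e^{4\beta(d-1)}\log(n/\delta)/\min\{1,\alpha^2\}\big)$. The hidden constants are absolute, and a polynomial-time algorithm attains both rates. For binary Markov random fields of any fixed order $t$, estimating the top-order coefficients to small accuracy $\varepsilon$ takes $\Theta_t\big(e^{2t\lambda}\log(n/\delta)/\varepsilon^2\big)$ samples.

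## 1. Introduction

The Ising model is the basic example of an undirected graphical model, and recovering its graph from independent samples is a central problem in unsupervised learning (Ravikumar et al., 2010; Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017; Wu et al., 2019). The number of samples needed grows only logarithmically with the number of variables, but exponentially with the width $\lambda$. The width plays the role of an inverse temperature. At low temperature, the cost of learning is therefore governed by the constant $c$ in $e^{c\lambda}$.

Santhanam and Wainwright (2012) proved an exponential lower bound and gave a computationally inefficient decoder with $c=4$. Vuffray et al. (2016) and Lokhov et al. (2018) highlighted the resulting gap, with the optimal constant known only to lie between $1$ and $4$. To our knowledge, the best lower bound since has exponent $2$ (Gangrade et al., 2020). The best polynomial-time guarantees that we know of have exponent $6$ under a degree bound and $8$ without one (Table 1).

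These upper bounds also carry polynomial factors in the width or the degree. Such factors arise naturally when a predictor is fitted over an $\ell_1$-ball of radius $\lambda$. This leaves two questions:

- *What is the optimal exponent, and can a polynomial-time algorithm attain it?*
- *Once the exponent is right, is any polynomial factor in the width necessary?*

Section 4.1 develops a confidence bound for a single interaction. A coupling is determined by four configurations of its endpoints: a typical one, two single flips and the double flip. Single flips have probability at least of order $e^{-2\lambda}$, whereas the double flip can be as rare as $e^{-4\lambda}$. We learn the single-flip odds in a warm-up stage, where data are plentiful enough to absorb every polynomial factor. The double flip is then handled by a convex program over an $\ell_1$-ball of *constant* radius.

Section 4.2 turns this bound into algorithms for parameter estimation and graph recovery. Section 4.3 gives matching lower bounds.

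Our contributions are the following.

- **Exact sample complexity of graph recovery.** We characterize it up to absolute constants, both for bounded width and for bounded degree (Corollary 4.6). The upper bound is attained in polynomial time (Theorem 4.4).
- **A lower bound with exponent $4$.** It already holds for zero-field ferromagnets of maximum degree five (Theorem 4.5).
- **Sharp exponent at every order.** For interactions of order $t$, the dependence on the width is exactly $e^{2t\lambda}$ (Theorems 4.3 and 4.5).

**Table 1.** Sample complexity of graph recovery for $\alpha\le1$, omitting constants and logarithmic factors. Here $\lambda$ is the width, $d$ is the maximum degree, and coupling magnitudes lie in $[\alpha,\beta]$. In the bounded-degree rows, $\beta d$ plays the role of $\lambda$.

| | Reference | Class | Samples | Polynomial time |
|---|---|---|---|---|
| Upper | Santhanam and Wainwright (2012) | width, zero field | $\lambda^2e^{4\lambda}/\alpha^4$ | no |
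| | Vuffray et al. (2016) | degree | $\mathrm{poly}(d)\,e^{6\beta d}/\alpha^2$ | yes |
| | Wu et al. (2019) | width | $\lambda^2e^{12\lambda}/\alpha^4$ | yes |
| | Interaction screening (see Jayakumar et al., 2026) | width | $\mathrm{poly}(\lambda)\,e^{8\lambda}/\alpha^4$ | yes |
| | **Theorem 4.4** | width | $e^{4\lambda}/\alpha^2$ | yes |
| | **Theorem 4.4** | degree | $e^{4\beta(d-1)}/\alpha^2$ | yes |
| Lower | Gangrade et al. (2020) | degree | $e^{2\beta(d-3)}/\mathrm{poly}(d)$ | |
| | **Theorem 4.5** | width | $e^{4\lambda}/\alpha^2$ | |
| | **Theorem 4.5** | degree | $e^{4\beta(d-1)}/\alpha^2$ | |

## 2. Related Work

**Algorithms for graphical models.** Ravikumar et al. (2010) analyzed nodewise logistic regression under incoherence conditions. Bresler (2015) gave an efficient algorithm for all bounded-degree Ising models, which Hamilton et al. (2017) extended to higher orders. Singly exponential dependence on the width is achieved by interaction screening (Vuffray et al., 2016, 2020), multiplicative weights (Klivans and Meka, 2017) and constrained logistic regression (Wu et al., 2019). These analyses bound the prediction error at one vertex and then convert it into parameter error. We use prediction only for the warm-up.

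**Lower bounds.** Santhanam and Wainwright (2012) hide a single edge inside a strongly coupled clique. Such a change can be detected as soon as one spin disagrees with the others. We instead exchange one pair of edges for another, so that detection requires two simultaneous disagreements.

**Techniques from other areas.** Several ingredients of our estimator have precedents.

- Correcting an odds ratio so that nuisance errors enter at second order is the idea of doubly robust estimation (Chen, 2007; Tchetgen Tchetgen et al., 2010; Chernozhukov et al., 2018; Liu et al., 2021).
- Our warm-up loss is the density-ratio loss of Nguyen et al. (2010), also known as the calibration loss (Tan, 2020).
- Clipped importance weights are classical (Ionides, 2008), and Wang et al. (2017) compensate for clipping with a model-based term.
- Warm-up stages are used in logistic and multinomial logistic bandits to reduce the dependence of the leading term on a norm bound (Faury et al., 2022; Lee and Oh, 2025). We also use a scalar self-concordance inequality that appears in the analysis of Lee and Oh (2025); see Lemma B.1(c).

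The new step is the hinge program (3). It controls the remainder even where the nuisance error is as large as $\Theta(\lambda)$, and costs no factor of $\lambda$.

## 3. Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. For $x\in\{\pm1\}^n$ and $S\subseteq[n]$, we write $x_S$ for the subvector and $x^S=\prod_{i\in S}x_i$ for the monomial. The symbol $\asymp$ denotes equality up to absolute constants. The letter $C$ denotes a constant that depends only on the order $t$ and may change from line to line.

### 3.1. Problem Setting

A binary Markov random field of order $t\ge2$ is a distribution on $\{\pm1\}^n$ of the form
$$
\Pr[X=x]\propto e^{H(x)},\qquad H(x)=\sum_{1\le|S|\le t}\theta_Sx^S .
$$
The learner receives independent samples from it. Put $\lambda_i=\sum_{S\ni i}|\theta_S|$.

**Assumption 3.1 (Bounded width).** The learner knows a number $\lambda$ with $\max_i\lambda_i\le\lambda$.

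A set $I$ is *maximal* if $\theta_S=0$ for all $S\supsetneq I$. We allow $\theta_I=0$, so every set of size $t$ is maximal.

An Ising model is the case $t=2$. Its external fields are the $\theta_{\{i\}}$, and its graph consists of the pairs with $\theta_{ij}\ne0$.

**Definition 3.2 (Edge width).** An Ising model has edge width at most $\mu$ if $\frac12(\lambda_i+\lambda_j)-|\theta_{ij}|\le\mu$ for every edge $\{i,j\}$.

We study two standard classes.

- $\mathcal I(\lambda,\alpha)$ consists of the Ising models of width at most $\lambda$ with $|\theta_{ij}|\ge\alpha$ on every edge. Their edge width is at most $\lambda-\alpha$.
- $\mathcal D(d,\beta,\alpha)$ consists of the zero-field Ising models of maximum degree at most $d$ with $\alpha\le|\theta_{ij}|\le\beta$ on every edge. Their width is at most $\beta d$ and their edge width is at most $\beta(d-1)$.

For a class $\mathcal C$, let $m^\star(\mathcal C,\delta)$ be the least number of samples from which some estimator recovers the graph of every model in $\mathcal C$ with probability at least $1-\delta$. The estimator may be randomized and computationally unbounded.

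### 3.2. Cells and Log-Odds

Fix a maximal set $I$ of size $k$, where $2\le k\le t$, and a reference configuration $\sigma\in\{\pm1\}^I$. Let $Z=X_{[n]\setminus I}$.

For $J\subseteq I$, let $\sigma\oplus J$ be $\sigma$ with the coordinates in $J$ flipped. Let $\mathbf 1_J$ be the indicator of the *cell* $\{X_I=\sigma\oplus J\}$. Define
$$
\nu[h]=\mathbb E[\mathbf 1_\emptyset\,h(Z)],\qquad f_J(z)=H(\sigma\oplus J,z)-H(\sigma,z).
$$
Thus $\nu$ is a measure of total mass at most one.

Let $\phi(z)\in\{\pm1\}^D$ list the monomials of degree at most $t-1$ in $z$, including the constant. Then $D\le n^{t-1}$. Finally, let $\mathcal J=\{J:\emptyset\ne J\subsetneq I\}$ and $c_J=(-1)^{k-|J|+1}$.

**Lemma 3.3 (Cell structure).**

(a) $\mathbb E[\mathbf 1_Jh(Z)]=\nu[e^{f_J}h]$ for every function $h$.

(b) $f_J=\langle w_J,\phi\rangle$ for some $w_J$ with $\|w_J\|_1\le2|J|\lambda$.

(c) $f_I=\gamma^\star+\sum_{J\in\mathcal J}c_Jf_J$, where $\gamma^\star=(-2)^k\sigma^I\theta_I$.

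(d) In an Ising model with $I=\{i,j\}$, we have $|f_I|\le2(\lambda_i+\lambda_j)-4|\theta_{ij}|$.

The proof is in Appendix B. By part (c), estimating $\theta_I$ is the same as estimating $\gamma^\star$.

## 4. Main Results

### 4.1. Sharp Confidence Bound for a Single Interaction

Assume $\lambda\ge1$. The construction has an accuracy parameter $\tau$ and a clipping level $M$. Set
$$
B=2(k-1)\lambda,\qquad \ell=\log\frac{2^{t+3}n^{3t}}{\delta},\qquad m=\Big\lceil\frac{M\ell}{\tau^2}\Big\rceil .
\tag{1}
$$
We use three independent batches of $m$ samples each.

**Reference cell.** Let $\sigma$ be the most frequent value of $X_I$ in the first batch.

**Warm-up.** For each $J\in\mathcal J$, we estimate $f_J$ by one pass over the second batch. We apply exponentiated gradient (Kivinen and Warmuth, 1997) to the convex loss $\mathbf 1_Je^{-\langle w,\phi\rangle}+\mathbf 1_\emptyset\langle w,\phi\rangle$.

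> **Algorithm 1: Warm-up for cell $J$**
>
> 1. Set $\eta=\sqrt{\ell/(e^Bm)}$. Let $\mathcal U$ consist of the $2D$ signed standard basis vectors of $\mathbb R^D$.
> 2. For $r=1,\dots,m$:
>    - Let $p_r$ be the distribution on $\mathcal U$ with $p_r(v)\propto\exp\big(-\eta\sum_{r'<r}\langle\nabla_{r'},v\rangle\big)$.
>    - Set $w^{(r)}=B\sum_vp_r(v)\,v$.
>    - On the $r$-th sample, compute $\nabla_r=\big(\mathbf 1_\emptyset-\mathbf 1_Je^{-\langle w^{(r)},\phi(Z)\rangle}\big)\phi(Z)$.
> 3. Return $\hat f_J=\big\langle\frac1m\sum_rw^{(r)},\phi\big\rangle$.

Put $\hat F=\sum_{J\in\mathcal J}c_J\hat f_J$. For the analysis, define the errors $\Delta_J=f_J-\hat f_J$ and $\Delta=\sum_{J\in\mathcal J}c_J\Delta_J$. Lemma 3.3(c) gives
$$
f_I=\gamma^\star+\hat F+\Delta .
\tag{2}
$$

**Hinge program.** For a candidate value $\gamma\in\mathbb R$, define
$$
\omega_\gamma=\min\{1,Me^{\gamma+\hat F}\},\qquad
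Y_\gamma=\mathbf 1_I\min\{e^{-\gamma-\hat F},M\}+\mathbf 1_\emptyset(1-\omega_\gamma).
$$
All functions of $z$ are evaluated at $Z$. The first term of $Y_\gamma$ is a clipped importance weight, and the second compensates for the clipping.

Let $\widehat{\mathbb E}$ denote the average over the third batch. With $G=2^{k+4}k$ and $\mathcal G=\{\langle v,\phi\rangle:\|v\|_1\le G\}$, set
$$
V(\gamma)=\min_{g\in\mathcal G}\ \widehat{\mathbb E}\big[Y_\gamma(1-g)_++\mathbf 1_\emptyset(g+g^2)\big].
\tag{3}
$$
Both terms of $Y_\gamma$ are nonincreasing in $\gamma$, so **$V$ is nonincreasing**.

We compare $V$ with a baseline that does not use the cell $I$. For a function $\pi(z)\in[0,1]$, let
$$
N(\pi)=\widehat{\mathbb E}\Big[\mathbf 1_\emptyset+\pi\sum_{J\in\mathcal J}c_J\big(\mathbf 1_Je^{-\hat f_J}-\mathbf 1_\emptyset\big)\Big].
$$

**Theorem 4.1 (Sharp confidence bound).** There are constants $C_0\ge1$ and $\tau_0\in(0,1]$, depending only on $t$, for which the following holds. Let $\lambda\ge1$, $\delta\in(0,1)$, $0<\tau\le\tau_0$ and $M\ge e^{B+2\lambda/3}$. Fix $s\in[0,1]$, and let $\pi$ be determined by the first two batches. Then, with probability at least $1-\delta/n^t$:

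(i) $\nu[1]\ge2^{-k-1}$ and $\nu[\Delta^2]\le C_0\tau$.

(ii) $\big|N(\pi)-\nu[1+\pi\Delta]\big|\le C_0\tau$.

(iii) For $u\in\{-s,s\}$,
$$\big|V(\gamma^\star-u)-\nu[1+\omega_{\gamma^\star-u}\cdot(u+\Delta)]\big|\le C_0(s^2+\tau).$$

(iv) If moreover $f_I\ge-\log M$ everywhere, then for $u\in\{-s,s\}$,
$$\big|V(\gamma^\star-u)-\nu[1+u+\Delta]\big|\le C_0(s^2+\tau).$$

**Discussion of Theorem 4.1.** By (ii) and (iv), the difference $V(\gamma)-N(1)$ is close to $(\gamma^\star-\gamma)\,\nu[1]$ when $\gamma$ is near $\gamma^\star$. The statistical error is of order $\tau\approx\sqrt{M\ell/m}$. This is the relative error with which one can count an event of probability $1/M$. Learning the high-dimensional functions $f_J$ therefore costs only a constant factor, uniformly in $\lambda$.

**Proof sketch of Theorem 4.1.** The full proof is in Appendix C.

**1) The warm-up has exponential slack.** The cells in $\mathcal J$ have odds at least $e^{-B}$, which is exponentially larger than $1/M$. This gives $\nu[\Delta^2]\le C\lambda^2e^{-\lambda/3}\tau$. Hence $e^L\nu[\Delta^2]\le C\tau$ for $L=\max\{1,\lambda/4\}$.

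**2) A large error is a large margin.** The mean of $Y_{\gamma^\star}$ involves $e^\Delta$. Step 1 controls its second-order remainder where $\Delta<L$, but not elsewhere. The choice $g=\Delta/L$ makes the hinge vanish wherever $\Delta\ge L$. Since $L$ is proportional to $\lambda$, this $g$ has constant $\ell_1$-norm and is feasible in (3).

**3) The minimization cannot overfit.** After truncating the weights and dropping the positive part, the objective is bounded below by a quadratic in $g$. Over a ball of constant radius, this quadratic is uniformly within $C\tau$ of its mean.

**Remark 4.2 (Computational cost).** Algorithm 1 takes $O(mD)$ arithmetic operations. The objective in (3) is convex in $v$ and $(M+1+2G)$-Lipschitz in the $\ell_1$-norm. Mirror descent therefore evaluates $V(\gamma)$ to accuracy $\tau$ in $O_t(M^2\log(2D)/\tau^2)=O_t(m^2)$ steps, each of cost $O(mD)$. We write $\tilde V(\gamma)$ for such an evaluation. The algorithms below take $O_t(n^{2t-1}m^3\log m)$ operations in total.

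### 4.2. Parameter Estimation and Graph Recovery

Set $c_1=2^{-t-4}/C_0$ and $c_2=\min\{\tau_0,c_1^4\}$. The same three batches are used for all sets $I$.

> **Algorithm 2: Estimating $\theta_I$ to accuracy $\varepsilon$**
>
> 1. Run the construction of Section 4.1 with $M=e^{2k\lambda}$ and $\tau=c_2\varepsilon$.
> 2. Start from the interval $[-2^k\lambda,2^k\lambda]$. While its length exceeds $c_1\varepsilon$, let $\gamma$ be its midpoint. Keep the right half if $\tilde V(\gamma)>N(1)$, and the left half otherwise.
> 3. Let $\hat\gamma$ be the final midpoint. Return $\hat\theta_I=(-2)^{-k}\sigma^I\hat\gamma$.

**Theorem 4.3 (Parameter estimation).** Let $2\le k\le t$ and $\varepsilon,\delta\in(0,1)$. Under Assumption 3.1, Algorithm 2, run with $\max\{\lambda,1\}$ in place of $\lambda$, uses
$$
O_t\Big(\frac{e^{2k\lambda}}{\varepsilon^2}\log\frac n\delta\Big)
$$
samples. With probability at least $1-\delta$, it satisfies $|\hat\theta_I-\theta_I|\le\varepsilon$ for all maximal sets $I$ of size $k$ simultaneously.

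Graph recovery can use fewer samples. It only requires a test of the hypothesis $\gamma^\star=0$, and clipping does not invalidate that test. The clipping level then has to be adequate only on true edges.

> **Algorithm 3: Graph recovery**
>
> 1. Set $a=\min\{1,\alpha\}$, $M=e^{4\mu}$ and $\tau=c_2a$.
> 2. For each pair $I$, run the construction of Section 4.1.
> 3. Declare $I$ an edge if and only if $|\tilde V(0)-N(\omega_0)|>c_1a/64$.

**Theorem 4.4 (Graph recovery).** Consider Ising models of width at most $\lambda$ and edge width at most $\mu$, with $|\theta_{ij}|\ge\alpha$ on every edge. Suppose $\mu\ge2\lambda/3$. Algorithm 3, run with $\lambda=\mu=1$ if $\lambda<1$, recovers the graph with probability at least $1-\delta$ from
$$
O\Big(\frac{e^{4\mu}}{\min\{1,\alpha^2\}}\log\frac n\delta\Big)
$$
samples. The hidden constant is absolute.

Both theorems are proved in Appendix D.

**Discussion of Theorems 4.3 and 4.4.** Neither result assumes a degree bound, incoherence or correlation decay. The difference between $\lambda$ and $\mu$ matters at low temperature. For example, if all couplings have magnitude $\beta$ and the degree is $d$, Theorem 4.4 gives $e^{4\beta(d-1)}$. Thresholding the estimates of Theorem 4.3 would give $e^{4\beta d}$.

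### 4.3. Lower Bounds and Optimality

**Theorem 4.5 (Lower bounds).** Let $0<\delta\le1/16$. There are an absolute constant $c>0$ and constants $c(t)>0$ such that the following hold.

(a) For $n\ge2$ and $0<\alpha\le\lambda$,
$$
m^\star(\mathcal I(\lambda,\alpha),\delta)\ge c\,\frac{e^{4(\lambda-\alpha)}}{\min\{1,\alpha^2\}}\log\frac n\delta .
$$

(b) For $d\ge5$, $n\ge2(d-1)$ and $0<\alpha\le\beta$,
$$
m^\star(\mathcal D(d,\beta,\alpha),\delta)\ge c\,\frac{e^{4\beta(d-1)}}{\min\{1,\alpha^2\}}\log\frac{n}{2(d-1)\delta}.
$$
This holds even for the subclass of ferromagnets of width at most $\beta(d-1)+\alpha$.

(c) Let $n\ge t$ and $0<\varepsilon\le2^{-t-2}\min\{1,\lambda\}$. Estimating all coefficients of order $t$ to accuracy $\varepsilon$ with probability $1-\delta$, for every field of order $t$ and width at most $\lambda$, requires at least $c(t)\,e^{2t\lambda}\varepsilon^{-2}\log(n/\delta)$ samples.

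The proof is in Appendix E. Taking $d=5$ and $\beta=(\lambda-\alpha)/4$ in (b) shows that, for $\alpha\le\lambda/5$ and $n\ge8$, the bound in (a) needs neither external fields nor large degrees.

**Corollary 4.6 (Exact sample complexity).** Let $0<\delta\le1/16$. For $n\ge2$ and $0<\alpha\le\lambda/3$,
$$
m^\star(\mathcal I(\lambda,\alpha),\delta)\asymp\frac{e^{4(\lambda-\alpha)}}{\min\{1,\alpha^2\}}\log\frac n\delta .
$$
For $d\ge5$, $n\ge4d^2$ and $0<\alpha\le\beta$,
$$
m^\star(\mathcal D(d,\beta,\alpha),\delta)\asymp\frac{e^{4\beta(d-1)}}{\min\{1,\alpha^2\}}\log\frac n\delta .
$$

*Proof.* For the upper bounds, apply Theorem 4.4 with $\mu=\lambda-\alpha$ and with $(\lambda,\mu)=(\beta d,\beta(d-1))$, respectively. In both cases $\mu\ge2\lambda/3$. The lower bounds follow from Theorem 4.5, using $n/(2(d-1))\ge\sqrt n$ in the second case. ∎

**Remark 4.7 (Comparison to Santhanam and Wainwright, 2012).** Their Theorem 3(b), listed in Table 1, is consistent with Corollary 4.6.

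Theorem 3(a) of their arXiv version concerns a decoder that knows the weights of each candidate graph. For fixed $n$ and $\delta$, it states that order $d\,e^{2\lambda}/\sinh^2(\alpha/2)$ samples suffice. The family behind Theorem 4.5(b) has one weight vector per graph, so our lower bound applies to such decoders too. With $d=5$ and $\alpha=\beta\to\infty$, it requires order $e^{16\beta}$ samples, while their expression is of order $e^{9\beta}$. That statement therefore cannot hold as printed at low temperature. We do not use it.

## 5. Conclusion

The sample complexity of learning an Ising model grows as $e^{4\lambda}$, with no further factor of $\lambda$, and this rate is attainable in polynomial time. At order $t$, the exponent becomes $2t$.

Some questions remain. Our running time for Ising models is cubic in $n$, whereas nodewise methods are quadratic. Corollary 4.6 does not cover $\alpha>\lambda/3$, where all degrees are at most two, or the zero-field classes with $d\le4$. We have also made no attempt to optimize the constants.

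# Appendix

## A. Notation

| Symbol | Meaning |
|---|---|
| $\mathbf 1_J$, $f_J$ | indicator of cell $J$, and its log-odds against the reference cell |
| $\nu[h]$ | $\mathbb E[\mathbf 1_\emptyset h(Z)]$ |
| $\gamma^\star$ | $(-2)^k\sigma^I\theta_I$ |
| $\Delta_J$, $\Delta$ | warm-up errors $f_J-\hat f_J$ and $\sum_{J\in\mathcal J}c_J\Delta_J$ |
| $B$, $G$ | $\ell_1$-radii of the warm-up and of the hinge program |
| $M$, $\tau$, $\ell$, $m$ | clipping level, accuracy, logarithmic factor and batch size |
| $q$ | $2^k-2$, the number of sets in $\mathcal J$ |
| $L$ | $\max\{1,\lambda/4\}$ |
| $\psi(x)$ | $e^x-1-x$ |

## B. Basic Properties

**Proof of Lemma 3.3.** Part (a) follows from
$$\Pr[X_I=\sigma\oplus J,\,Z=z]=e^{f_J(z)}\Pr[X_I=\sigma,\,Z=z].$$

Flipping $J$ changes the sign of $x^S$ exactly when $|S\cap J|$ is odd. Hence
$$
f_J(z)=-2\sum_{S:\,|S\cap J|\text{ odd}}\theta_S\,\sigma^{S\cap I}z^{S\setminus I}.
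$$
Every set $S$ in this sum meets $J$. Therefore $|S\setminus I|\le t-1$, and the coefficients have total magnitude at most $2\sum_{i\in J}\lambda_i$. This proves (b).

For an Ising model with $J=I=\{i,j\}$, the set $S=\{i,j\}$ does not appear in the sum, although it contributes to both $\lambda_i$ and $\lambda_j$. This proves (d).

For (c), use $\sum_{J\subseteq I}(-1)^{|J|}=0$ to write
$$
\sum_{J\subseteq I}(-1)^{|J|}f_J(z)=\sum_S\theta_S\,\sigma^{S\cap I}z^{S\setminus I}\sum_{J\subseteq I}(-1)^{|J\setminus S|}.
$$
The inner sum is $2^k$ if $I\subseteq S$ and $0$ otherwise. By maximality, the right side equals $2^k\sigma^I\theta_I$. Multiply by $(-1)^k$ and use $f_\emptyset=0$. ∎

**Lemma B.1.** For all real $x$:

(a) $0\le\psi(x)\le x(e^x-1)$.

(b) $e^x\le2+2\psi(x)$.

(c) $\psi(x)\ge x^2/(2+|x|)$.

(d) $\psi(x)\le e^{x_+}x^2/2$ and $|e^x-1|\le e^{x_+}|x|$.

*Proof.* Part (a) is equivalent to the two inequalities $e^x\ge1+x$ and $e^{-x}\ge1-x$. Part (b) is equivalent to $e^x\ge2x$.

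For $x\ge0$, part (c) follows from $\psi(x)\ge x^2/2$. For $x=-y<0$, it reads $e^{-y}\ge(2-y)/(2+y)$, which is equivalent to $\tanh(y/2)\le y/2$.

Part (d) follows from Taylor's theorem. ∎

**Lemma B.2 (Clipping).** For every $\gamma$ and every function $h$,
$$
\mathbb E\big[\mathbf 1_I\min\{e^{-\gamma-\hat F},M\}\,h\big]=\nu\big[\omega_\gamma e^{\gamma^\star-\gamma+\Delta}h\big].
\tag{4}
$$
If $f_I\ge-\log M$ everywhere, then also
$$
0\le1-\omega_\gamma\le\min\{1,|\gamma^\star-\gamma+\Delta|\}.
\tag{5}
$$

*Proof.* We have $\min\{e^{-\gamma-\hat F},M\}=\omega_\gamma e^{-\gamma-\hat F}$. So (4) follows from Lemma 3.3(a) and (2).

Let $x=\gamma^\star-\gamma+\Delta$. By (2), $Me^{\gamma+\hat F}=Me^{f_I}e^{-x}\ge e^{-x}\ge1-|x|$. This gives (5). ∎

## C. Proof of Theorem 4.1

### C.1. Main Proof of Theorem 4.1

Take $\tau_0=\min\{2^{-t-1},1/(180t)\}$. We use three lemmas, proved in Section C.2.

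**Lemma C.1 (Warm-up).** Condition on $\sigma$ and fix $J\in\mathcal J$. With probability at least $1-2De^{-\ell}$,
$$\nu[\psi(\Delta_J)]\le62Be^{-\lambda/3}\tau .$$

Suppose this bound holds for all $J\in\mathcal J$. Since $|\Delta_J|\le2B$, Lemma B.1(c) and the Cauchy–Schwarz inequality give
$$\nu[\Delta^2]\le62q^2(2+2B)Be^{-\lambda/3}\tau .$$
Now $e^L\le e^{1+\lambda/4}$, and $\lambda^2e^{-\lambda/12}$ is bounded. Therefore
$$
\max_{J\in\mathcal J}\nu[\psi(\Delta_J)]\le C\tau,\qquad e^L\nu[\Delta^2]\le C\tau .
\tag{6}
$$

In the next two lemmas, we condition on the first two batches and assume (6).

**Lemma C.2 (Baseline).** With probability at least $1-2e^{-\ell}$, we have $|N(\pi)-\nu[1+\pi\Delta]|\le C\tau$.

**Lemma C.3 (Value of the hinge program).** Fix $u\in[-1,1]$. With probability at least $1-2(2+D+D^2)e^{-\ell}$,
$$
\big|V(\gamma^\star-u)-\nu[1+\omega_{\gamma^\star-u}\cdot(u+\Delta)]\big|\le C(u^2+\tau).
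$$

We now prove the four claims.

By Hoeffding's inequality, the frequency of a given value of $X_I$ in the first batch exceeds its probability by more than $\tau$ with probability at most $e^{-2m\tau^2}\le e^{-\ell}$. The most frequent value has frequency at least $2^{-k}$. Thus $\nu[1]\ge2^{-k}-\tau\ge2^{-k-1}$, except with probability $2^ke^{-\ell}$. Together with (6), this gives (i).

Claims (ii) and (iii) are Lemmas C.2 and C.3.

Under the hypothesis of (iv), inequality (5) gives
$$
\big|(1-\omega_{\gamma^\star-u})(u+\Delta)\big|\le(u+\Delta)^2\le2s^2+2\Delta^2 .
$$
Hence (iv) follows from (iii) and (6).

The total failure probability is at most
$$
\big(2^k+2qD+2+4(2+D+D^2)\big)e^{-\ell}\le(3\cdot2^k+18)D^2e^{-\ell}\le2^{t+3}n^{2t}e^{-\ell}=\delta/n^t .
$$
Taking $C_0\ge1$ larger than all the constants above completes the proof. ∎

### C.2. Proofs of Lemmas for Theorem 4.1

Call a function $\xi$ of one sample *admissible* if $|\xi|\le CM$ and $\mathbb E\xi^2\le CM$. By Lemma C.5 below, an admissible $\xi$ satisfies $|\widehat{\mathbb E}\xi-\mathbb E\xi|\le C\tau$ with probability at least $1-2e^{-\ell}$.

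#### C.2.1. Proof of Lemma C.1

Let $\kappa=B\eta e^B=B\sqrt{e^B\ell/m}$. By (1) and $M\ge e^{B+2\lambda/3}$,
$$
\kappa\le Be^{-\lambda/3}\tau\le3t\tau\le1/60 .
$$
Since $B\ge2$, we also have $\eta e^B\le1/60$.

Let $\mathbb E_r$ denote expectation given the samples before the $r$-th. Put $h_r=f_J-\langle w^{(r)},\phi\rangle$ and $\mathcal E_r=\nu[\psi(h_r)]$. The cells are disjoint and $\|w^{(r)}\|_1\le B$, so $\|\nabla_r\|_\infty\le e^B$. Lemma 3.3(a) and Lemma B.1(a,b) give
$$
\mathbb E_r\langle\nabla_r,w^{(r)}-w_J\rangle=\nu[h_r(e^{h_r}-1)]\ge\mathcal E_r,
$$
$$
\mathbb E_r\|\nabla_r\|_\infty^2\le1+e^B\nu[e^{h_r}]\le3e^B(1+\mathcal E_r).
$$

Define
$$
U_r=\frac\eta B\langle\nabla_r,w^{(r)}-w_J\rangle-\frac{\eta^2}2\|\nabla_r\|_\infty^2 .
$$
Since $\|w_J\|_1\le B$, Lemma C.4 gives $\sum_rU_r\le\log(2D)$. Moreover, $|U_r|\le3\eta\|\nabla_r\|_\infty\le1$.

For $|x|\le1$ we have $e^{-x}\le1-x+x^2$. It follows that
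$$
\exp\sum_{r\le r'}\big(-U_r+\mathbb E_rU_r-\mathbb E_rU_r^2\big)
$$
is a nonnegative supermartingale in $r'$ with initial value one. By Markov's inequality, with probability at least $1-2De^{-\ell}$,
$$
\sum_r\big(\mathbb E_rU_r-\mathbb E_rU_r^2\big)\le\sum_rU_r+\ell-\log(2D)\le\ell .
$$

On the other hand, the two moment bounds give
$$
\mathbb E_rU_r-\mathbb E_rU_r^2\ge\frac\eta B\mathcal E_r-10\eta^2\,\mathbb E_r\|\nabla_r\|_\infty^2\ge\frac\eta B\big(\mathcal E_r-30\kappa(1+\mathcal E_r)\big)\ge\frac\eta B\Big(\frac{\mathcal E_r}2-30\kappa\Big).
$$
Hence
$$\frac1m\sum_r\mathcal E_r\le\frac{2B\ell}{\eta m}+60\kappa=62\kappa .$$
Finally, $\Delta_J=\frac1m\sum_rh_r$ and $\psi$ is convex, so $\nu[\psi(\Delta_J)]\le62\kappa$. ∎

#### C.2.2. Proof of Lemma C.2

Let $\xi$ be the summand in $N(\pi)$. By Lemma 3.3(a),
$$
\mathbb E\xi=\nu\Big[1+\pi\sum_{J\in\mathcal J}c_J(e^{\Delta_J}-1)\Big]=\nu[1+\pi\Delta]+\sum_{J\in\mathcal J}c_J\,\nu[\pi\psi(\Delta_J)].
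$$
Since $\psi\ge0$ and $0\le\pi\le1$, the last sum has magnitude at most $C\tau$ by (6).

On the reference cell, $|\xi|\le1+q$. On a cell $J\in\mathcal J$, we have $|\xi|\le e^{-\hat f_J}\le e^B\le M$. On the cell $I$, we have $\xi=0$. By Lemma B.1(b) and (6),
$$
\mathbb E\xi^2\le(1+q)^2+M\sum_{J\in\mathcal J}\nu[e^{\Delta_J}]\le CM .
$$
So $\xi$ is admissible, and the claim follows. ∎

#### C.2.3. Proof of Lemma C.3

Write $\gamma=\gamma^\star-u$, $\omega=\omega_\gamma$, $Y=Y_\gamma$ and $x=u+\Delta$. Then $0\le Y\le M$. By (4),
$$
\mathbb E[Yh]=\nu[yh]\quad\text{for every }h,\qquad\text{where } y=1+\omega(e^x-1).
$$

**Upper bound.** Let $g^\star=\Delta/L$. Its coefficient vector has $\ell_1$-norm at most $2qB/L\le16q(k-1)\le G$, so $g^\star\in\mathcal G$. We claim that, pointwise,
$$
y(1-g^\star)_++g^\star+(g^\star)^2\le1+\omega x+C(u^2+e^L\Delta^2).
\tag{7}
$$

Suppose first that $\Delta\ge L$. Then the hinge vanishes, and the left side is at most $2\Delta^2$ because $L\ge1$. Also $x\ge0$, so (7) holds.

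Suppose now that $\Delta<L$. Then the left side equals $y-(y-1)g^\star+(g^\star)^2$. By Lemma B.1(d), it is at most
$$
1+\omega x+e^{x_+}\big(x^2/2+|x||\Delta|\big)+\Delta^2 .
$$
There are two subcases.

- If $\Delta\le1$, then $e^{x_+}\le e^2$, and the terms after $1+\omega x$ total at most $C(u^2+\Delta^2)$.
- If $1<\Delta<L$, then $|x|\le2\Delta$ and $e^{x_+}\le e^{L+1}$, and these terms total at most $Ce^L\Delta^2$.

This proves (7).

Let $\xi=\xi_1+\xi_2$, where $\xi_1=Y(1-g^\star)_+$ and $\xi_2=\mathbf 1_\emptyset(g^\star+(g^\star)^2)$. By (6) and (7),
$$
\mathbb E\xi\le\nu[1+\omega x]+C(u^2+\tau)\le C .
$$
We have $|\xi_2|\le G+G^2$, so $\mathbb E\xi_1\le C$. Since $0\le\xi_1\le(1+G)M$, it follows that $\mathbb E\xi_1^2\le CM$. Thus $\xi$ is admissible. With probability at least $1-2e^{-\ell}$,
$$
V(\gamma)\le\widehat{\mathbb E}\xi\le\nu[1+\omega x]+C(u^2+\tau).
$$

**Lower bound.** For the analysis only, define the truncated weight
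$$
\bar Y=\mathbf 1_I\min\{e^{-\gamma-\hat F},M\}\,e^{-(\Delta-1)_+}+\mathbf 1_\emptyset(1-\omega).
$$
Then $0\le\bar Y\le Y\le M$. By (4), $\mathbb E[\bar Yh]=\nu[\bar yh]$ for every $h$, where
$$
\bar y=1+\omega(e^{\bar x}-1),\qquad\bar x=u+\min\{\Delta,1\}\le2 .
$$
In particular, $0\le\bar y\le e^2$, so $\mathbb E\bar Y^2\le e^2M$.

The following $1+D+D^2$ functions are therefore admissible:
$$
\bar Y,\qquad(\bar Y-\mathbf 1_\emptyset)\phi_j,\qquad\mathbf 1_\emptyset\phi_j\phi_{j'}\qquad(j,j'\in[D]).
$$
With probability at least $1-2(1+D+D^2)e^{-\ell}$, all their empirical means are within $C\tau$ of their expectations. We work on this event.

For every $g\in\mathcal G$, we have $Y(1-g)_+\ge\bar Y(1-g)$. Hence the objective in (3) is at least
$$
\begin{aligned}
\widehat{\mathbb E}\big[\bar Y-(\bar Y-\mathbf 1_\emptyset)g+\mathbf 1_\emptyset g^2\big]
&\ge\nu\big[\bar y-(\bar y-1)g+g^2\big]-C(1+G+G^2)\tau\\
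&\ge\nu\big[\bar y-(\bar y-1)^2/4\big]-C\tau .
\end{aligned}
$$
The first step expands $g$ in monomials. The second minimizes pointwise over $g$ and uses that $G$ is bounded in terms of $t$.

Finally, since $(\Delta-1)_+\le\Delta^2$,
$$
\bar y\ge1+\omega\bar x\ge1+\omega x-\Delta^2 .
$$
Lemma B.1(d) gives $|\bar y-1|\le e^2(|u|+|\Delta|)$. Combining these bounds with (6), we get $V(\gamma)\ge\nu[1+\omega x]-C(u^2+\tau)$. ∎

### C.3. Technical Lemmas for Theorem 4.1

**Lemma C.4 (Regret of exponentiated gradient).** For every $w$ with $\|w\|_1\le B$, the iterates of Algorithm 1 satisfy
$$
\frac\eta B\sum_r\langle\nabla_r,w^{(r)}-w\rangle\le\log(2D)+\frac{\eta^2}2\sum_r\|\nabla_r\|_\infty^2 .
$$

*Proof.* Let $\Phi_r=\log\sum_{v\in\mathcal U}\exp\big(-\eta\sum_{r'\le r}\langle\nabla_{r'},v\rangle\big)$. By Hoeffding's lemma,
$$\Phi_r-\Phi_{r-1}\le-\frac\eta B\langle\nabla_r,w^{(r)}\rangle+\frac{\eta^2}2\|\nabla_r\|_\infty^2 .$$
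Sum over $r$. Then use $\Phi_0=\log(2D)$ and $\Phi_m\ge\eta\|\sum_r\nabla_r\|_\infty\ge-\frac\eta B\sum_r\langle\nabla_r,w\rangle$. ∎

**Lemma C.5.** Let $K\ge1$ and $\tau\le1$. Suppose $|\xi|\le KM$ and $\mathbb E\xi^2\le KM$. Then $|\widehat{\mathbb E}\xi-\mathbb E\xi|\le3K\tau$ with probability at least $1-2e^{-\ell}$.

*Proof.* With that probability, Bernstein's inequality bounds the deviation by $\sqrt{2KM\ell/m}+4KM\ell/(3m)$. By (1), $M\ell/m\le\tau^2$. ∎

## D. Proofs of Theorems 4.3 and 4.4

If $\lambda<1$, the replacements specified in the theorems preserve their hypotheses and change the bounds only by constant factors. We therefore assume $\lambda\ge1$. In both cases, the stated sample size follows from (1).

### D.1. Proof of Theorem 4.3

Fix a maximal set $I$ of size $k$. We have $M=e^{B+2\lambda}$, and Lemma 3.3(b) gives $f_I\ge-\log M$. Apply Theorem 4.1 with $s=c_1\varepsilon$ and $\pi\equiv1$.

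Note that $s^2\le c_1s$, $\tau\le c_1s$ and $C_0c_1=2^{-t-4}$. Parts (i), (ii) and (iv) give
$$
V(\gamma^\star-s)-N(1)\ge2^{-t-1}s-C_0(s^2+2\tau)\ge5\cdot2^{-t-4}s>\tau .
$$
In the same way, $V(\gamma^\star+s)-N(1)<-\tau$.

Recall that $V$ is nonincreasing and $|\tilde V-V|\le\tau$. So, for every $\gamma$:

- $\tilde V(\gamma)>N(1)$ implies $\gamma<\gamma^\star+s$;
- $\tilde V(\gamma)\le N(1)$ implies $\gamma>\gamma^\star-s$.

The initial interval contains $\gamma^\star$. Throughout the bisection, the left endpoint therefore stays below $\gamma^\star+s$ and the right endpoint stays above $\gamma^\star-s$.

The final interval has length at most $s$. Thus $|\hat\gamma-\gamma^\star|\le3s/2$, which gives $|\hat\theta_I-\theta_I|\le\varepsilon$. A union bound over at most $n^t$ sets completes the proof. ∎

### D.2. Proof of Theorem 4.4

Here $t=k=2$, so $C_0c_1=1/64$. The hypothesis $\mu\ge2\lambda/3$ gives $M\ge e^{8\lambda/3}=e^{B+2\lambda/3}$.

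Fix a pair $I=\{i,j\}$. Let $b=\min\{1,|\gamma^\star|\}=\min\{1,4|\theta_{ij}|\}$, which does not depend on the samples. Apply Theorem 4.1 with $s=c_1b$ and $\pi=\omega_0$.

**Case 1: $I$ is not an edge.** Then $\gamma^\star=s=0$. By (ii) and (iii), both $V(0)$ and $N(\omega_0)$ are within $C_0\tau$ of $\nu[1+\omega_0\Delta]$. Hence
$$
|\tilde V(0)-N(\omega_0)|\le3C_0\tau\le3C_0c_1^4a<c_1a/64 ,
$$
and the pair is rejected.

**Case 2: $I$ is an edge.** Then $b\ge a$, so $\tau\le c_1^4b$. Lemma 3.3(d) gives $f_I\ge-4\mu=-\log M$.

By (5), $1-\omega_0\le b+|\Delta|$. Combining this with (i), (ii) and the Cauchy–Schwarz inequality,
$$
|N(\omega_0)-\nu[1+\Delta]|\le C_0\tau+b\sqrt{C_0\tau}+C_0\tau\le3C_0c_1^2b .
$$

Suppose $\gamma^\star>0$. Then $\gamma^\star-s\ge0$. Monotonicity of $V$, together with (i) and (iv), gives
$$
V(0)\ge V(\gamma^\star-s)\ge\nu[1+\Delta]+s/8-2C_0c_1^2b .
$$
Therefore
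$$V(0)-N(\omega_0)\ge c_1b/8-5C_0c_1^2b=3c_1b/64 .$$

If $\gamma^\star<0$, then $V(0)\le V(\gamma^\star+s)$, and the same calculation gives $V(0)-N(\omega_0)\le-3c_1b/64$.

In both cases $|\tilde V(0)-N(\omega_0)|\ge3c_1a/64-\tau>c_1a/64$, and the pair is accepted. A union bound over all pairs completes the proof. ∎

## E. Proof of Theorem 4.5

For distributions $P$ and $Q$ on a finite set, let $A(P,Q)=\sum_x\sqrt{P(x)Q(x)}$ be their Hellinger affinity. Each construction below specifies two models $P$ and $Q$ on a block of $n_0\le n$ vertices. We place $K=\lfloor n/n_0\rfloor$ independent blocks side by side, each labeled $P$ or $Q$. Any remaining vertices are isolated and have zero field.

### E.1. Main Proof of Theorem 4.5

We use two lemmas, proved in Section E.2.

**Lemma E.1.** Let $\delta\le1/16$. Suppose that, for every labeling, an estimator identifies all $K$ labels from $m$ samples with probability at least $1-\delta$. Then
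$$
m\ge\frac{\log\big(n/(n_0\delta)\big)}{10\log\big(1/A(P,Q)\big)} .
$$

**Lemma E.2.** If $Q\propto P\cdot e^{2u\mathbf 1_E}$ for an event $E$ and some $u>0$, then
$$2\log\big(1/A(P,Q)\big)\le P(E)\,(e^u-1)^2 .$$

Since $n/(n_0\delta)\ge16$, the quantities $\log(n/(n_0\delta))$ and $\log(n/\delta)$ agree up to a factor that depends only on $n_0$. We also use the bound $1-e^{-2\alpha}\le2\min\{1,\alpha\}$.

**Proof of (a).** Take $n_0=2$. Under $P$, both fields equal $\lambda$ and there is no edge. Under $Q$, both fields equal $\lambda-\alpha$ and the coupling is $\alpha$. Both models have width $\lambda$, and the graph determines the labels.

Up to a constant, their Hamiltonians differ by $\alpha(1-x_1)(1-x_2)$. So $Q\propto P\cdot e^{4\alpha\mathbf 1_E}$, where $E=\{x_1=x_2=-1\}$ and $P(E)\le e^{-4\lambda}$. Lemma E.2 gives
$$
2\log(1/A)\le e^{-4\lambda}(e^{2\alpha}-1)^2\le4e^{-4(\lambda-\alpha)}\min\{1,\alpha^2\}.
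$$
Now apply Lemma E.1.

**Proof of (b).** Let $p=d-1\ge4$ and $n_0=2p$. Start from the complete bipartite ferromagnet
$$
P_0(x,y)\propto\exp\Big(\beta\sum_{i,j=1}^px_iy_j\Big),\qquad x,y\in\{\pm1\}^p .
$$
Add one of two matchings on the first four vertices:
$$
P=\frac{P_0\,e^{\alpha(x_1x_2+x_3x_4)}}{W},\qquad Q=\frac{P_0\,e^{\alpha(x_1x_3+x_2x_4)}}{W}.
$$
The normalizer $W$ is the same for both, by symmetry. Both models are zero-field ferromagnets of maximum degree $d$ and width $\beta p+\alpha$, and their graphs differ.

The two exponents differ by $\alpha(x_1-x_4)(x_2-x_3)$. Thus $P=Q$ outside the event
$$E=\{x_1\ne x_4,\ x_2\ne x_3\}.$$
On $E$, the exponents are $2\alpha x_1x_2$ and $-2\alpha x_1x_2$. Consequently,
$$
1-A=\frac12\sum\big(\sqrt P-\sqrt Q\big)^2=\frac{P_0(E)\,(e^\alpha-e^{-\alpha})^2}{2W}.
\tag{8}
$$

We bound $W$ and $P_0(E)$ in turn. Let $\Sigma=\sum_jy_j$. Under $P_0$ and given $y$, the spins $x_i$ are independent with common mean $\tanh(\beta\Sigma)$. Two of them therefore differ with conditional probability $1/(2\cosh^2(\beta\Sigma))\le1/2$. It follows that
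$$
W\ge e^{2\alpha}P_0(x_1=x_2,\,x_3=x_4)\ge e^{2\alpha}/4,\qquad P_0(E)\le1/4 .
$$

The marginal law of $y$ is proportional to $\cosh^p(\beta\Sigma)$. Let $R_j$ be the average of $\cosh^j(\beta\Sigma)$ over uniform $y$. Then
$$P_0(E)=\frac{R_{p-4}}{4R_p}.$$
By Jensen's inequality, $R_{p-4}\le R_p^{1-4/p}$. The all-ones configuration alone gives $R_p\ge2^{-p}\cosh^p(\beta p)\ge(e^{\beta p}/4)^p$. Hence
$$
P_0(E)\le\tfrac14R_p^{-4/p}\le64e^{-4\beta p}.
$$

Substituting these bounds into (8),
$$
1-A\le2P_0(E)(1-e^{-2\alpha})^2\le\min\Big\{\frac12,\ 512\,e^{-4\beta(d-1)}\min\{1,\alpha^2\}\Big\}.
$$
Since $A\ge1/2$, we have $\log(1/A)\le2(1-A)$. Now apply Lemma E.1.

**Proof of (c).** Take $n_0=t$, and put $u=3\cdot2^{t-1}\varepsilon\le\frac12\min\{1,\lambda\}$. Under $P$, the spins are independent with field $\lambda-u\ge0$. Obtain $Q$ by adding $3\varepsilon\prod_{i=1}^t(1-x_i)$ to the Hamiltonian.

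Each vertex lies in $2^{t-1}$ monomials of the added term, so $Q$ has width at most $\lambda$. The coefficients of order $t$ under $P$ and $Q$ differ by $3\varepsilon$. An $\varepsilon$-accurate estimate therefore identifies every label.

We have $Q\propto P\cdot e^{2u\mathbf 1_E}$, where $E$ is the event that all $t$ spins equal $-1$. Moreover, $P(E)\le e^{-2t(\lambda-u)}\le e^te^{-2t\lambda}$ and $e^u-1\le2u$. Lemma E.2 gives
$$
2\log(1/A)\le9(4e)^t\,\varepsilon^2e^{-2t\lambda}.
$$
Now apply Lemma E.1. ∎

### E.2. Proofs of Lemmas for Theorem 4.5

**Proof of Lemma E.1.** Draw the labels independently and uniformly. The posterior factorizes over blocks, so the best possible probability of identifying all labels is $(1-\rho)^K$, where
$$
\rho=\frac12\sum\min\{P^{\otimes m},Q^{\otimes m}\}.
$$
By the Cauchy–Schwarz inequality,
$$A^{2m}\le\Big(\sum\min\{P^{\otimes m},Q^{\otimes m}\}\Big)\Big(\sum\max\{P^{\otimes m},Q^{\otimes m}\}\Big)\le4\rho .$$

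The hypothesis gives $(1-\rho)^K\ge1-\delta$, so $K\rho\le-\log(1-\delta)\le2\delta$. Thus $A^{2m}\le8\delta/K$, that is,
$$2m\log(1/A)\ge\log\big(K/(8\delta)\big).$$

Finally, $K/(8\delta)\ge2$ and $K\ge n/(2n_0)$. Hence $n/(n_0\delta)\le16\cdot K/(8\delta)\le(K/(8\delta))^5$, which proves the claim. ∎

**Proof of Lemma E.2.** Let $h=e^{u\mathbf 1_E}\ge1$. Then $A=\mathbb E_Ph/\sqrt{\mathbb E_Ph^2}$, and so
$$
A^{-2}=1+\frac{\mathrm{Var}_P(h)}{(\mathbb E_Ph)^2}\le1+\mathbb E_P(h-1)^2=1+P(E)(e^u-1)^2 .
$$
Take logarithms and use $\log(1+x)\le x$. ∎
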